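# A Short Proof of a Corrected Limit Theorem for Debiased CVaR Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The note *Overcoming The Sample Complexity Barrier in Risk Analytics with Debiased Learning* states an error bound and a central limit theorem for a debiased estimator of the optimal Conditional Value at Risk (CVaR). Under its assumption of an asymptotically homogeneous log-density, the statement is false. We give a short proof of a corrected version. It assumes an exactly homogeneous log-density, an independent shape estimate, and a loss of polynomial growth that is Lipschitz in the decision. The bias is then of second order, and the leading error term is asymptotically normal when the optimal decision is unique. If the loss is also asymptotically homogeneous, with a limit that is positive somewhere for each decision, the variance at tail level $\beta$ is $o(\beta^{-\varepsilon})$ for every $\varepsilon>0$, and a corresponding finite-sample bound holds. We also show that the estimator cannot be consistent for all these losses without exact homogeneity.

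**Keywords:** Conditional Value at Risk; Debiasing; Star-shaped distributions; Rare events

## 1. Problem Introduction

Let $X\sim P$, and let $\ell(X,\theta)$ be the loss of a decision $\theta$ in a compact set $\Theta\subset\mathbb R^j$. Write $Ph=E[h(X)]$. By Rockafellar & Uryasev (2000), the smallest CVaR at tail level $\beta\in(0,1)$ is

$$c_\beta=\inf_{z\in\mathbb R\times\Theta}F(z),\qquad F(z)=u+\beta^{-1}Ph_z,\qquad h_z=(\ell(\cdot,\theta)-u)^+,\qquad z=(u,\theta).\tag{1}$$

A sample average sees only about $n\beta$ tail observations. The note named in the abstract, cited below as OSC (2022), instead fits a density $e^{-\hat\varphi}$ with $\hat\varphi$ homogeneous, and corrects the fit by a projected influence function. Its Theorem 3.2 assumes that $P$ has density $e^{-\varphi}$ with $t^{-1}\varphi(tx)\to\varphi^*(x)$, and that $\|\hat\varphi-\varphi^*\|=O(n^{-\alpha})$. It asserts an error $O_P(n^{-1/2}\sigma_\beta+n^{-2\alpha})$. For $\alpha>1/4$ it asserts a normal limit with variance $\sigma_\beta^2=o(\beta^{-\varepsilon})$. The note prints no proof, and we know of no later one.

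**That theorem is false as printed.** On $[0,\infty)$, take the density $\frac12(1+x)e^{-x}$, the loss $\ell(x)=x$, and the error-free estimate $\hat\varphi(x)=\varphi^*(x)=x$. The correction is homogeneous and has mean zero under the fitted law, so it vanishes. The estimator therefore equals $1+\log(1/\beta)$, the CVaR of a standard exponential variable. But $X$ is distributed as such a variable plus an independent one of mean $1/2$. Jensen's inequality gives $c_\beta\ge\frac32+\log(1/\beta)$, so the error is at least $1/2$ for every $n$ and $\beta$.

We therefore prove a corrected theorem, and show that some restriction of each kind we add is needed. The proof rests on two elementary observations. Along each ray, debiasing is a Taylor expansion in one scalar variable. Also, after a slight dilation, the loss along any ray is dominated by the loss along a set of rays of probability bounded below. No functional expansion or large deviations principle is required.

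The estimator and the target conclusions come from OSC (2022). One-step correction and sample splitting are standard (Chernozhukov *et al.* (2018), Hines *et al.* (2022)), and Li *et al.* (2024) debias a different CVaR functional. The independence of radius and direction is known from Fernández *et al.* (1995) and Kamiya *et al.* (2008). Gamma radial laws are used for extremes by Wadsworth & Campbell (2024). Our tail condition on the loss is adapted from Deo & Murthy (2021), whose importance samplers also work by dilation. The passage from objectives to optimal values follows Shapiro (1991).

## 2. Model Assumptions and Methodology

Let $\mathcal K\subset\mathbb R^d$ be a cone equal to the closure of its interior, such as $\mathbb R^d$ or $\mathbb R^d_+$. A *shape* is a measurable $\psi:\mathcal K\to[0,\infty)$ with $\psi(tx)=t\psi(x)$ for $t\ge0$ and $\int_{\mathcal K}e^{-\psi}=1$. Let $P_\psi$ be the law with density $e^{-\psi}$.

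**Assumption 1.** *$P=P_\varphi$ for a continuous shape $\varphi$ that is positive away from the origin.*

Write $X=TW$, where $T=\varphi(X)$ and $W$ lies in the compact set $\mathcal W=\{\varphi=1\}$. In polar coordinates the density factorises. Thus $T$ is independent of $W$ and has the gamma density $t^{d-1}e^{-t}/\Gamma(d)$, so $ET=d$ and $ET^2=d(d+1)$. The support of $W$ is $\mathcal W$. We measure shape errors by

$$\|\psi-\varphi\|_\infty=\sup_{w\in\mathcal W}|\psi(w)-1|,\qquad \|\psi-\varphi\|_2^2=E(\psi(W)-1)^2 .$$

**Assumption 2.** *The loss is continuous on $\mathcal K\times\Theta$, and:*

*(i) for some $L,q$, we have $|\ell(x,\theta)|\le L(1+\|x\|)^q$ and $|\ell(x,\theta)-\ell(x,\theta')|\le L(1+\|x\|)^q\|\theta-\theta'\|$;*

*(ii) for some $\rho>0$, $t^{-\rho}\ell(tw,\theta)\to\ell^*(w,\theta)$ uniformly on $\mathcal W\times\Theta$ as $t\to\infty$, and $\max_w\ell^*(w,\theta)>0$ for every $\theta$.*

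**Assumption 3.** *The random shape $\hat\varphi$ is independent of the i.i.d. sample $X_1,\dots,X_n$. Moreover, $\|\hat\varphi-\varphi\|_\infty\to0$ in probability and $\|\hat\varphi-\varphi\|_2=O_P(n^{-\alpha})$ for some $\alpha>0$.*

A rate $n^{-\alpha}$ in the supremum norm gives both convergence conditions. The numerical example of OSC (2022), with standard exponential coordinates and a linear loss, satisfies Assumptions 1 and 2 when $\Theta$ is the simplex.

For a positive shape $\psi$, the correction $\delta_\psi h$ is defined as the $L^2(P_\psi)$ projection of $h-P_\psi h$ onto the homogeneous functions of mean zero. It has the closed form

$$\delta_\psi h(x)=\frac{\psi(x)}{d(d+1)}\big(m(x)-P_\psi[\psi h]\big),\qquad m(x)=E\big[T\,h\big(Tx/\psi(x)\big)\big].\tag{2}$$

To check this, note that under $P_\psi$ the variable $\psi(X)$ has the law of $T$ and is independent of the direction. The homogeneous functions of mean zero are therefore $g=\psi b$, where $b$ depends only on the direction and $P_\psi b=0$. The right side of (2) has this form, because $P_\psi m=P_\psi[\psi h]$. For every such $g$,

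$$P_\psi[g\,(h-P_\psi h)]=P_\psi[bm]=P_\psi[g\,\delta_\psi h],$$

which identifies the projection.

The debiased estimator is

$$\hat c_\beta=\inf_z\hat F(z),\qquad \hat F(z)=u+\beta^{-1}\Psi_n(h_z),\qquad \Psi_n(h)=P_{\hat\varphi}h+\frac1n\sum_{i=1}^n\delta_{\hat\varphi}h(X_i).\tag{3}$$

The map $\Psi_n$ is linear, and $\Psi_n(1)=1$. All our estimates use one norm: for $0<a\le1/4$, put

$$\|h\|_a=\sup_{w\in\mathcal W}E\big[e^{aT}|h(Tw)|\big].$$

Constants $C$ may change from line to line and may depend on $a,d,\varphi,\ell,\Theta$. They do not depend on $n,\psi,h,z$, or on $\beta$ unless $\beta$ is declared fixed.

**Lemma 2.1.** *Suppose Assumption 1 holds and $\|h\|_a<\infty$. Let $\psi$ be a shape with $\|\psi-\varphi\|_\infty\le a/2$, and put $\eta=\|\psi-\varphi\|_2$. Then, for $t\ge0$ and $w\in\mathcal W$,*

$$|\delta_\psi h(tw)|\le Ct\|h\|_a,\qquad |(\delta_\psi h-\delta_\varphi h)(tw)|\le Ct\big(|\psi(w)-1|+\eta\big)\|h\|_a,\tag{4}$$

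$$|P_\psi h+P\delta_\psi h-Ph|\le C\eta^2\|h\|_a.\tag{5}$$

*Proof.* Put $s=\psi(w)$ and $S=\psi(W)$, so that $dP_\psi/dP=e^{(1-S)T}$. Define

$$k(s,t)=st\,e^{(1-s)t},\qquad \kappa(s,t)=e^{(1-s)t}\Big(1+t\,\frac{s^{d+2}-s}{d+1}\Big).$$

For $|s-1|\le a/2$, these functions and their first two $s$-derivatives are bounded in absolute value by $Ce^{at}$. Rescaling the gamma integral in (2) by $s$ gives

$$\delta_\psi h(tw)=\frac{ts}{d(d+1)}\Big(s^dE[k(s,T)h(Tw)]-E[k(S,T)h(X)]\Big).\tag{6}$$

The first bound in (4) follows. The second follows from the mean value theorem in $s$ and in $S$, using the independence of $T$ and $W$ and the bound $E|S-1|\le\eta$.

Averaging (6) under $P$ yields

$$P_\psi h+P\delta_\psi h=E[\kappa(S,T)h(X)]+\frac{1-ES}{d+1}\,E[k(S,T)h(X)].$$

Now $\kappa(1,t)=1$ and $\partial_s\kappa(1,t)=-t+t=0$. Hence $|\kappa(S,T)-1|\le C(S-1)^2e^{aT}$, and the first term is within $C\eta^2\|h\|_a$ of $Ph$. For the second term, the normalisation of $\psi$ gives

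$$1=Ee^{(1-S)T}=ES^{-d}=1-d(ES-1)+O(\eta^2).$$

So $|1-ES|\le C\eta^2$, which proves (5). ∎

## 3. Key Results and Proofs

Adding a constant to $\ell$ translates $u$ and shifts $c_\beta$ and $\hat c_\beta$ equally. We may therefore assume that $E\ell(X,\theta)\ge1$ for all $\theta$. Then $u+Ph_z\ge1$, and so

$$u^-\le Ph_z,\qquad F(z)\ge1+(\beta^{-1}-1)Ph_z .\tag{7}$$

The next estimate says that no direction contributes much more than the average to the expected excess loss.

**Proposition 3.1.** *Under Assumptions 1 and 2 and this normalisation, $\|h_z\|_a\le C\beta^{1-4a}F(z)$ for all $z$ and all $\beta\le1/2$.*

*Proof.* The function $\ell^*$ is continuous, so $\lambda_\theta=\max_w\ell^*(w,\theta)$ is bounded away from zero. Choose $\epsilon>0$ such that $(1+a)^\rho(\lambda_\theta-2\epsilon)\ge\lambda_\theta+2\epsilon$ for all $\theta$. By uniform continuity, the set

$$A_\theta=\{w\in\mathcal W:\ell^*(w,\theta)\ge\lambda_\theta-\epsilon\}$$

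contains a ball of $\mathcal W$ whose radius does not depend on $\theta$. Since $W$ has full support in the compact set $\mathcal W$, we have $\inf_\theta P(W\in A_\theta)>0$.

By Assumption 2(ii), there is $C_0>0$ with $|\ell(tw,\theta)-t^\rho\ell^*(w,\theta)|\le\epsilon t^\rho+C_0$ for all $t,w,\theta$. Define $t_0$ by $\epsilon t_0^\rho=2C_0$, and set $r=(1+a)(t+t_0)$. For $w\in\mathcal W$ and $w'\in A_\theta$,

$$\ell(tw,\theta)\le(\lambda_\theta+\epsilon)t^\rho+C_0\le(\lambda_\theta+2\epsilon)(t+t_0)^\rho-C_0\le(\lambda_\theta-2\epsilon)r^\rho-C_0\le\ell(rw',\theta).$$

Thus $h_z(tw)\le h_z(rw')$. Since $t\le r$ and $(1-a)/(1+a)\ge1-2a$, we also have

$$t^{d-1}e^{-(1-a)t}\,dt\le e^{t_0}\,r^{d-1}e^{-(1-2a)r}\,dr .$$

Integrating gives $E[e^{aT}h_z(Tw)]\le e^{t_0}E[e^{2aT}h_z(Tw')]$. Average over $w'\in A_\theta$ under the law of $W$, and apply Hölder's inequality:

$$\|h_z\|_a\le C\,E[e^{2aT}h_z(X)]\le C\,(Ph_z)^{1-4a}\big(E[e^{T/2}h_z(X)]\big)^{4a}.$$

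By (7), $Ph_z\le2\beta F(z)$. Since $h_z\le|\ell|+u^-$, (7) also gives $E[e^{T/2}h_z(X)]\le C(1+u^-)\le CF(z)$. ∎

Let $Z^*$ be the set of minimisers of $F$. Let $G$ be the centred Gaussian process with covariance $\beta^{-2}P[\delta_\varphi h_z\,\delta_\varphi h_{z'}]$, and put $\sigma_\beta^2=\max_{z\in Z^*}\operatorname{Var}G(z)$.

**Theorem 3.2.** *Suppose Assumptions 1, 2(i) and 3 hold.*

*(a) For each fixed $\beta\in(0,1)$,*

$$\hat c_\beta-c_\beta=n^{-1/2}V_n+O_P(n^{-2\alpha}),\qquad V_n\Rightarrow\min_{z\in Z^*}G(z).$$

*If the optimal decision is unique, then $V_n\Rightarrow N(0,\sigma_\beta^2)$. If in addition $\alpha>1/4$, then $\sqrt n(\hat c_\beta-c_\beta)\Rightarrow N(0,\sigma_\beta^2)$.*

*(b) If Assumption 2(ii) also holds, then $\sigma_\beta^2=o(\beta^{-\varepsilon})$ as $\beta\to0$, for every $\varepsilon>0$.*

*(c) If Assumption 2(ii) also holds, then for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $n\ge1$ and $\beta\le1/2$,*

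$$E\big[\,1\wedge|\hat c_\beta-c_\beta|\;\big|\;\hat\varphi\,\big]\le C_\varepsilon\beta^{-\varepsilon}\big(n^{-1/2}+\|\hat\varphi-\varphi\|_2^2\big)\quad\text{on }\{\|\hat\varphi-\varphi\|_\infty\le1/C_\varepsilon\}.$$

When $\sigma_\beta>0$, part (a) gives the rate $O_P(n^{-1/2}\sigma_\beta+n^{-2\alpha})$ asserted in OSC (2022). When $\sigma_\beta=0$, it gives $o_P(n^{-1/2})+O_P(n^{-2\alpha})$. Part (c) goes beyond the fixed-$\beta$ statement. For any fixed $K$, it shows that $\hat c_{\beta_n}-c_{\beta_n}\to0$ in probability whenever $n^{-K}\le\beta_n\le1/2$.

We use one textbook result, stated for $\mathbb G_ng=n^{-1/2}\sum_i(g(X_i)-Pg)$. It follows from Example 19.7, Theorem 19.5 and Corollary 19.35 of van der Vaart (1998).

**Fact.** *Let $Z\subset\mathbb R^{j+1}$ be compact with diameter $D$. Suppose $|g_z|\le M$ and $|g_z-g_{z'}|\le\Lambda M\|z-z'\|$, where $\Lambda$ is a constant and $PM^2<\infty$. Then $z\mapsto\mathbb G_ng_z$ converges weakly in $C(Z)$ to the centred Gaussian process with the same covariance, and*

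$$E\sup_{z\in Z}|\mathbb G_ng_z|\le C_j\sqrt{PM^2\,\log(2+\Lambda D)} .$$

**Proof of Theorem 3.2:** Work on the event $\|\hat\varphi-\varphi\|_\infty\le a/2$, whose probability tends to one. We apply the Fact conditionally on $\hat\varphi$, and write $\eta=\|\hat\varphi-\varphi\|_2$. By (5),

$$\big|\Psi_n(h)-Ph-n^{-1/2}\mathbb G_n\delta_{\hat\varphi}h\big|\le C\eta^2\|h\|_a .\tag{8}$$

Assumption 2(i) gives $\|h_z-h_{z'}\|_a\le C\|z-z'\|$ and $\|h_z-u^-\|_a\le C$, the latter because $|h_z-u^-|\le|\ell|$.

The event $\Omega_n=\{n^{-1}\sum_i\varphi(X_i)\le2d\}$ has probability at least $1-1/n$, by Chebyshev's inequality. On $\Omega_n$, (4) gives $|\Psi_n(h)|\le C\|h\|_a$. Since $\Psi_n(1)=1$, both $F(z)$ and $\hat F(z)$ are then within $C/\beta$ of $u+u^-/\beta$. Comparing with $u=0$ shows that, on $\Omega_n$, both infima may be taken over the deterministic compact set

$$Z=[-U,U]\times\Theta\supset Z^*,\qquad U=C/\min(\beta,1-\beta).$$

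*Part (a).* Fix $\beta$, take $a=1/4$, and put

$$\xi_n(z)=\beta^{-1}\mathbb G_n\delta_{\hat\varphi}h_z,\qquad V_n=\min_Z\big[\sqrt n(F-c_\beta)+\xi_n\big].$$

By (8), $|\hat c_\beta-c_\beta-n^{-1/2}V_n|\le C\eta^2$ on $\Omega_n$.

By (4) and linearity in $h$, the Fact applies to $\delta_\varphi h_z$ with $M=CT$. It also applies to $\delta_{\hat\varphi}h_z-\delta_\varphi h_z$ with $M=CT(|\hat\varphi(W)-1|+\eta)$, for which $PM^2\le C\eta^2$. Hence $\xi_n\Rightarrow G$ in $C(Z)$.

Suppose $g_n\to g$ in $C(Z)$. We claim that

$$\min_Z\big[\sqrt n(F-c_\beta)+g_n\big]\to\min_{Z^*}g .$$

Evaluating on $Z^*$ gives the upper bound. Minimisers $z_n$ satisfy $0\le F(z_n)-c_\beta=O(n^{-1/2})$, so their limit points lie in $Z^*$, which gives the lower bound. The extended continuous mapping theorem (van der Vaart (1998), Theorem 18.11) now yields $V_n\Rightarrow\min_{Z^*}G$.

Finally, let $\theta^*$ be the unique optimal decision. The support of $\ell(X,\theta^*)$ is an interval, because $\mathcal K$ is connected and $\ell$ is continuous. The optimal $u$ is a $(1-\beta)$-quantile of this variable, and is therefore unique. So $Z^*$ is a single point and the limit is $N(0,\sigma_\beta^2)$.

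*Part (b).* Evaluate $F$ at $u=\beta^{-a}$ and use $(\ell-u)^+\le|\ell|^{1/a}u^{1-1/a}$. This gives $c_\beta\le C\beta^{-a}$. For $z\in Z^*$ and $\beta\le1/2$, (4) and Proposition 3.1 give

$$\operatorname{Var}G(z)\le C\beta^{-2}\|h_z\|_a^2\le C\beta^{-8a}c_\beta^2\le C\beta^{-10a}.$$

Since $a$ can be arbitrarily small, (b) follows.

*Part (c).* Put $H_z=h_z/(\beta F(z))$, so that $\hat F(z)/F(z)-1=\Psi_n(H_z)-PH_z$. Proposition 3.1 gives $\|H_z\|_a\le C\beta^{-4a}$. Moreover, $F\ge1$, $F$ is $(C/\beta)$-Lipschitz, and

$$H_z-H_{z'}=\frac{h_z-h_{z'}}{\beta F(z)}+H_{z'}\,\frac{F(z')-F(z)}{F(z)} .$$

Hence $\|H_z-H_{z'}\|_a\le C\beta^{-1-4a}\|z-z'\|$. Apply the Fact to $\delta_{\hat\varphi}H_z$, with $M=C\beta^{-4a}T$ and $\Lambda D\le C\beta^{-2}$. Together with (8), it shows that $\Delta=\sup_Z|\hat F/F-1|$ satisfies

$$E[\Delta\mid\hat\varphi]\le C\beta^{-4a}\Big(\sqrt{\log(2/\beta)/n}+\eta^2\Big).$$

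On $\Omega_n\cap\{\Delta\le1\}$, taking infima in $(1-\Delta)F\le\hat F\le(1+\Delta)F$ gives $|\hat c_\beta-c_\beta|\le\Delta c_\beta$. Since $c_\beta\ge1$, we have $1\wedge|\hat c_\beta-c_\beta|\le\Delta c_\beta$ on all of $\Omega_n$. Using $c_\beta\le C\beta^{-a}$, the expectation in (c) is at most

$$C\beta^{-6a}(n^{-1/2}+\eta^2)+1/n .$$

Take $a=\min(\varepsilon/6,1/4)$. ∎

**Need for the Added Assumptions:** The counterexample of Section 1 is not exceptional. Even with the tail shape known exactly, the estimator fails for some admissible loss at every law other than the homogeneous one.

**Proposition 3.3.** *Let $\varphi^*$ be a continuous shape, positive away from the origin, and let $P$ be any law with a density on $\mathcal K$. Fix $\beta\in(0,1)$ and take $\hat\varphi=\varphi^*$. Suppose $\hat c_\beta\to c_\beta$ in probability for every loss $\ell=\varphi^*+g$ with $g\ge0$ continuous and compactly supported. Then $P=P_{\varphi^*}$.*

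These losses do not involve $\theta$, and they satisfy Assumption 2 with $\varphi^*$ in place of $\varphi$.

*Proof.* Define $T$ and $W$ using $\varphi^*$, and write $P^*=P_{\varphi^*}$. For $g=0$ the correction vanishes and $\hat c_\beta$ is a finite constant. Consistency therefore forces $PT<\infty$.

Let $v$ be the density of the measure $A\mapsto P[T1_{W\in A}]$ with respect to the $P^*$-law of $W$. Put $b=(v-P^*v)/(d(d+1))$. By (2) and the law of large numbers, for $h$ of polynomial growth,

$$\Psi_n(h)\to Qh,\qquad\text{where}\quad dQ=(1+Tb(W))\,dP^* .$$

The signed measure $Q$ has total mass one.

If $P(g>0)\le\beta$, then $c_\beta$ is at least the CVaR of $g$, which is $\beta^{-1}Pg$. On the other hand, evaluating (3) at $u=0$ gives

$$\hat c_\beta\le\beta^{-1}\Psi_n(\varphi^*+g)\to\beta^{-1}Q(\varphi^*+g).$$

Thus $Pg\le Q\varphi^*+Qg$. Replacing $g$ by $tg$ and letting $t\to\infty$ gives $Pg\le Qg$. Since $P$ has no atoms, a partition of unity removes the restriction $P(g>0)\le\beta$. So $Q\ge P$, and equality of the total masses gives $Q=P$.

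In particular, $1+Tb(W)\ge0$ almost surely under $P^*$. Since $T$ is unbounded and independent of $W$ under $P^*$, this forces $b\ge0$. As $P^*b=0$, we get $b=0$, and so $P=Q=P^*$. ∎

The other kinds of restriction are also needed. In the first three examples below, $d=2$ and $\varphi(x)=x_1+x_2$ on $\mathbb R_+^2$.

1. *Tied decisions.* Let $\ell=\theta^\top x$ and $\Theta=\{e_1,e_2\}$. Both decisions are optimal, and their functions $m$ in (2) differ by a nonconstant continuous function. The limit in (a) is the minimum of two distinct centred Gaussian variables, so it has negative mean.

2. *A dependent shape estimate.* Let $\ell=\varphi$ and $s=1+n^{-\alpha}$, with $\alpha<1/2$. Set $\hat\varphi=s\varphi$ on the rays through the data and $\hat\varphi=\varphi$ elsewhere. Then $P_{\hat\varphi}=P$, while (2) gives $\delta_{\hat\varphi}h_z(X_i)=s\varphi(X_i)(m_s-m_1)/6$, where $m_s=E[T(T/s-u)^+]$. Since $m_s$ has negative derivative at $s=1$, evaluating $\hat F$ at the optimal $u$ shows that $c_\beta-\hat c_\beta$ is at least of order $n^{-\alpha}$.

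3. *An unrestricted loss.* The loss $\log((x_1+x_2)/x_1)$ depends only on the direction and is standard exponential. Here $\delta_\varphi h_z=T(h_z-Ph_z)/3$, so $\sigma_\beta^2=\frac23(2/\beta-1)$.

4. *Unnormalised shapes.* Suppose fitted densities were only required to be proportional to $e^{-\hat\varphi}$. On the half-line, with $P$ standard exponential, $\ell(x)=x$ and $\hat\varphi(x)=sx$, the projection is still zero. Then $\hat c_\beta=c_\beta/s$, whose error is of first order in $s-1$.

**Conclusion:** Theorem 3.2 of OSC (2022) does not hold under asymptotic homogeneity alone. Under Assumptions 1–3, its error rate (for $\sigma_\beta>0$), its variance bound and its normal limit (for a unique optimal decision) follow from a scalar Taylor expansion, a comparison between rays and a standard empirical process bound. The same ingredients give a finite-sample bound that holds at every tail level $\beta\le1/2$.

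## References

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., & Robins, J. 2018. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, **21**(1), C1–C68.

Deo, A., & Murthy, K. 2021. Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers. *arXiv:2102.07060*.

Fernández, C., Osiewalski, J., & Steel, M. F. J. 1995. Modeling and inference with v-spherical distributions. *Journal of the American Statistical Association*, **90**, 1331–1340.

Hines, O., Dukes, O., Diaz-Ordaz, K., & Vansteelandt, S. 2022. Demystifying statistical learning based on efficient influence functions. *The American Statistician*, **76**(3), 292–304.

Kamiya, H., Takemura, A., & Kuriki, S. 2008. Star-shaped distributions and their generalizations. *Journal of Statistical Planning and Inference*, **138**, 3429–3447.

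Li, M., Mittal, D., Namkoong, H., & Xia, S. 2024. Evaluating model performance under worst-case subpopulations. *arXiv:2407.01316*.

OSC. 2022. *Overcoming The Sample Complexity Barrier in Risk Analytics with Debiased Learning*. Manuscript, available from iora.nus.edu.sg.

Rockafellar, R. T., & Uryasev, S. 2000. Optimization of Conditional Value-at-Risk. *Journal of Risk*, **2**, 21–42.

Shapiro, A. 1991. Asymptotic analysis of stochastic programs. *Annals of Operations Research*, **30**, 169–186.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

Wadsworth, J. L., & Campbell, R. 2024. Statistical inference for multivariate extremes via a geometric approach. *Journal of the Royal Statistical Society, Series B*, **86**(5), 1243–1265.
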